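# Singular Tube Thresholding and the Price of Convex Penalisation in Tensor Denoising with Unknown Noise Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tomographic volumes are often modelled as 3D tensors of small tubal rank, and the noise along their tubes need not be white. To reconstruct such volumes, Assoweh, Chrétien and Tamadazte penalise the sum of the lengths of the singular tubes. We observe that this penalty is not convex, and we ask whether a convex one could do the same job. Consider an $n\times n\times n_3$ tensor, $n_3\ge2$, of tubal rank at most $r\le n/2$, fully observed in additive noise whose longest singular tube has length at most $\tau$. We prove that the nonconvex estimator, which has a closed form, has squared error at most $\frac{25}{4}r\tau^2$, and that this constant is sharp. In contrast, least squares with any fixed finite convex penalty has worst-case squared error at least of order $r\tau^2\min\{n/r,n_3\}$, even when an oracle chooses its weight. For any $J\lesssim n_3/\log n_3$ seminorms with oracle weights, the lower bound is of order $r\tau^2\min\{n/r,\,n_3/(J\log n_3)\}$, which is optimal up to the logarithm. The same gaps hold for Gaussian noise with i.i.d. tubes of known total power and unknown covariance, where the nonconvex estimator is minimax up to a constant.

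**Keywords:** tensor denoising; tubal SVD; nonconvex penalisation; lower bounds

## 1. Introduction

### 1.1. Motivations and Contributions

The t-SVD of Kilmer and Martin [2] treats a 3D tensor as a matrix of tubes and provides singular *tubes* in place of singular values. Motivated by Optical Coherence Tomography (OCT), Reference [1] introduced the sum $\|A\|_\circledast$ of the Euclidean lengths of these tubes as a tubal nuclear norm. Theorem 5 of that paper states an oracle inequality, modelled on Reference [3], for the corresponding penalised estimator.

This inequality has an unusual feature. It measures the noise by the *quadratic mean* of the operator norms of its Fourier slices, whereas the dual of the usual tensor nuclear norm [4,5] is their *maximum*. The two can differ by a factor $\sqrt{n_3}$ when the noise is correlated in depth.

However, $\|\cdot\|_\circledast$ is not convex (Proposition 1), and the proof in Reference [1] uses convexity. This raises the question studied here: *is the guarantee true, and can convex penalties deliver it?* We show that it is true after a change of constant, and that convex penalties cannot deliver it with few tuning parameters.

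Write $n=\min\{n_1,n_2\}$ and $q=\lfloor n_3/2\rfloor+1$, and let $r\le n/2$ bound the tubal rank. Our contributions are

- to prove the oracle inequality for global minimisers, with a larger constant (Theorem 1);
- to find the sharp constant for denoising a tensor of low tubal rank, which shows that the constant of Reference [1] must be increased (Theorem 2);
- to compute exactly the best worst-case denoising error of one convex penalty with an oracle weight, which can be larger by a factor of order $\min\{n/r,q\}$ (Theorem 3);
- to show that a weighted sum of arbitrary seminorms needs at least of order $q/\log q$ oracle weights to close this gap when $n/r$ is large (Theorem 4);
- to obtain the same separations for Gaussian noise with unknown covariance along the tubes (Theorem 5).

### 1.2. Background on Penalised Reconstruction

#### 1.2.1. Tensors of Small Tubal Rank

The standard convex penalty is the sum of the nuclear norms of the Fourier slices [4,5], analysed for noisy completion in Reference [6]. Many nonconvex variants apply a scalar function to each singular value of each slice; see, for example, Reference [7]. Proposition 3 shows that these suffer the same worst-case loss as convex penalties. Hard thresholding of singular tubes to a prescribed rank is studied in Reference [8]. The tube lengths are the T-singular values of Qi and Yu [9], and $\|\cdot\|_\circledast$ is a spectral analogue of the Group LASSO [10].

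#### 1.2.2. Limits of Convex Penalisation

The closest works to our lower bounds are those of Oymak and Hassibi [11] and Bellec [12]. They describe the error of a *given* convex penalty through its subdifferential and its bias at large signals, and we use this point of view. Traonmilin, Gribonval and Vaiter [13] optimise over all convex penalties for noiseless recovery criteria. Celentano and Montanari [14] prove an asymptotic barrier for convex penalties in regression with Gaussian design. Combinations of structure-inducing norms are treated in Reference [15], and separable penalties for sparse regression in Reference [16]. We know of no earlier bound on the number of arbitrary seminorms needed to adapt to an unknown noise spectrum.

### 1.3. Plan of the Paper

Section 2 collects the facts we need about the t-SVD, and Section 3 describes the estimators. Section 4 contains the deterministic results, which Section 5 applies to random noise. Routine probabilistic estimates are in Appendix A.

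## 2. Background on Tensors and the t-SVD

### 2.1. Basic Notations

Tensors belong to $\mathbb R^{n_1\times n_2\times n_3}$, with $n_1,n_2,n_3\ge2$. We keep $n$ and $q$ as above and set $\bar n=\max\{n_1,n_2\}$.

For a matrix $X$, the singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, extended by zeros. The operator and nuclear norms are $\|X\|$ and $\|X\|_*$, and $\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}(X^*X')$. Diagonal matrices are padded with zeros when needed. We use the inequalities of von Neumann, Mirsky and Weyl [17,18]:

$$\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le\|X-X'\|_F^2,\tag{1}$$

$$\sum_i|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|_*,\tag{2}$$

$$\sigma_{i+r}(X+X')\le\sigma_i(X)\quad\text{if }\operatorname{rank}X'\le r.\tag{3}$$

Equality holds in (1) if and only if $X$ and $X'$ have ordered SVDs with the same singular vectors.

**Definition 1** (Blocks). Let $\mathcal F_0A,\dots,\mathcal F_{n_3-1}A$ be the slices of the unitary Fourier transform of $A$ along its tubes. For $k=1,\dots,q$, the $k$th block of $A$ is $A_k=\mathcal F_{k-1}A$ if $k-1\in\{0,n_3/2\}$, and $A_k=\sqrt2\,\mathcal F_{k-1}A$ otherwise.

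Blocks of the first kind are real and the others are complex. By conjugate symmetry, $A\mapsto(A_1,\dots,A_q)$ is an isometry *onto* the product of these matrix spaces. We may therefore choose the blocks of a real tensor freely. A subscript on a tensor always denotes a block.

### 2.2. The Tubal Nuclear Norm

**Definition 2** ([1,9]). The length of the $i$th singular tube of $A$ is
$$s_i(A)=\Big(\sum_{k=1}^q\sigma_i(A_k)^2\Big)^{1/2}.$$
The tubal rank is $\operatorname{rank}A=\max_k\operatorname{rank}A_k$, and
$$\|A\|_\circledast=\sum_is_i(A),\qquad\|A\|_{S_\infty}=s_1(A)=\Big(\sum_k\|A_k\|^2\Big)^{1/2}.$$

**Lemma 1.** *For all tensors $A$ and $B$:*

*(a) $\sum_i(s_i(A)-s_i(B))^2\le\|A-B\|_F^2$;*

*(b) $s_{i+r}(A+B)\le s_i(A)$ if $\operatorname{rank}B\le r$;*

*(c) $|\langle A,B\rangle|\le\|A\|_\circledast\|B\|_{S_\infty}$.*

**Proof.** Part (a) follows from (1) and the triangle inequality in $\mathbb R^q$, and (b) follows from (3). For (c), write $|\langle A,B\rangle|\le\sum_i\sum_k\sigma_i(A_k)\|B_k\|$ and apply Cauchy–Schwarz in $k$. ∎

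**Proposition 1.** *The function $\|\cdot\|_\circledast$ is not convex.*

**Proof.** Take $A_1=A_2=B_1=\operatorname{diag}(1,0)$ and $B_2=\operatorname{diag}(0,1)$, with all other blocks zero. Then
$$\|A+B\|_\circledast=\sqrt5+1>2\sqrt2=\|A\|_\circledast+\|B\|_\circledast.$$
Since the function is homogeneous, it is not convex. ∎

## 3. Measurement Model and the Estimators

### 3.1. The Observation Model

In Reference [1], one observes $y_i=\langle X^i,A^\star\rangle+\xi_i$ for $i=1,\dots,N$, with centred noise. Set
$$\|A\|_\Pi^2=\frac1N\sum_i\mathbb E\langle A,X^i\rangle^2,\qquad M=\frac1N\sum_i\big(y_iX^i-\mathbb E[y_iX^i]\big).$$
Up to a term independent of $A$, the criterion minimised there is
$$\mathcal L(A)=\|A-A^\star\|_\Pi^2-2\langle M,A\rangle+\lambda\|A\|_\circledast.\tag{4}$$

Suppose that $\|\cdot\|_\Pi=\rho^{-1}\|\cdot\|_F$, as when voxels are sampled uniformly or each voxel is read once. With $\Xi=\rho^2M$ and $\tau=\rho^2\lambda/2$, minimising (4) over all tensors becomes the denoising problem
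$$\min_A\ \|Y-A\|_F^2+2\tau\|A\|_\circledast,\qquad Y=A^\star+\Xi.\tag{5}$$

### 3.2. The Nonconvex Estimator

Despite Proposition 1, the tube shrinkage used in the algorithm of Reference [1] solves (5) globally.

**Proposition 2.** *The minimisers of (5) are exactly the tensors with blocks*
$$\widehat A_k=\sum_{i:\,s_i(Y)>0}\Big(1-\frac{\tau}{s_i(Y)}\Big)_+\sigma_i(Y_k)\,u_{ik}v_{ik}^*,\tag{6}$$
*where $Y_k=\sum_i\sigma_i(Y_k)u_{ik}v_{ik}^*$ is any SVD of $Y_k$.*

**Proof.** Let $y^i=(\sigma_i(Y_k))_k$ and $a^i=(\sigma_i(A_k))_k$. By (1), the criterion is at least $\sum_i(\|y^i-a^i\|_2^2+2\tau\|a^i\|_2)$. The unique minimiser of this sum is $a^i=(1-\tau/s_i(Y))_+\,y^i$. Its coordinates are nonincreasing in $i$, so they are admissible singular values. The equality case of (1) concludes the proof. ∎

### 3.3. The Convex Competitors

Let $R=(R_1,\dots,R_J)$ be finite convex functions on the space of tensors, fixed in advance. For $w\in\mathbb R_+^J$, let $\widehat A^{\,w}$ minimise
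$$\|Y-A\|_F^2+2\sum_{j=1}^Jw_jR_j(A).$$

**Definition 3** (Oracle error). $e_R(A^\star,\Xi)=\inf_{w\in\mathbb R_+^J}\|\widehat A^{\,w}-A^\star\|_F$.

The weights may depend on both $A^\star$ and $\Xi$. A lower bound on $e_R$ therefore applies to every tuning rule.

## 4. Main Results

### 4.1. Preliminary Remarks

Let $S_\theta(X)$ denote soft thresholding of the singular values of $X$ at level $\theta$, that is, the minimiser of $Z\mapsto\|X-Z\|_F^2+2\theta\|Z\|_*$. For $m,\theta\ge0$, put
$$f(m,\theta)=r(m+\theta)^2+(n-r)(m-\theta)_+^2.$$

**Lemma 2.** *If $X,H$ are $n_1\times n_2$ matrices with $\operatorname{rank}X\le r\le n$ and $\|H\|\le m$, then $\|S_\theta(X+H)-X\|_F^2\le f(m,\theta)$.*

**Proof.** The argument is standard. Let $\Delta=S_\theta(X+H)-X$. Since $H-\Delta$ is a subgradient of $\theta\|\cdot\|_*$ at $X+\Delta$,
$$\|\Delta\|_F^2\le\langle H,\Delta\rangle+\theta(\|X\|_*-\|X+\Delta\|_*).$$
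By (2) applied to $X$ and $-\Delta$, the right-hand side is at most
$$(m+\theta)\sum_{i\le r}\sigma_i(\Delta)+(m-\theta)\sum_{i>r}\sigma_i(\Delta).$$
Cauchy–Schwarz gives the result. ∎

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_q$ be convex on $[0,\infty)$, with $\varphi_k$ minimal at $t_k$. If $\theta_1,\dots,\theta_q\ge0$ satisfy $(\theta_k-\theta_l)(t_k-t_l)\le0$ for all $k,l$, then $\sum_k\varphi_k(\theta_k)\ge\inf_{\theta\ge0}\sum_k\varphi_k(\theta)$.*

**Proof.** The closed intervals with endpoints $\theta_k$ and $t_k$ meet pairwise, so they have a common point $\theta$. By convexity, $\varphi_k(\theta)\le\varphi_k(\theta_k)$ for every $k$. ∎

We also use the following identity, valid for $a,c>0$ and $\omega\ge0$:
$$\min_{\theta\ge0}\{a\theta^2+c(\omega-\theta)_+^2\}=\frac{\omega^2}{1/a+1/c}.\tag{7}$$

### 4.2. Error Bounds for the Nonconvex Estimator

**Theorem 1.** *Let $\mathbb A$ be a convex set of tensors such that $\|A\|_\Pi\ge\rho^{-1}\|A\|_F$ on $\mathbb A-\mathbb A$. If $\lambda\ge2\|M\|_{S_\infty}$, every global minimiser $\widehat A$ of (4) over $\mathbb A$ satisfies*
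$$\|\widehat A-A^\star\|_\Pi^2\le\inf_{A\in\mathbb A}\Big\{\|A-A^\star\|_\Pi^2+(3+\sqrt5)\,\rho^2\lambda^2\operatorname{rank}A\Big\}.$$

**Proof.** We replace the first-order condition of Reference [3] by a comparison with a midpoint. Fix $A\in\mathbb A$ of tubal rank $r$, and put $\Delta=\widehat A-A$ and $B=(\widehat A+A)/2$. The inequality $\mathcal L(\widehat A)\le\mathcal L(B)$, the parallelogram identity and Lemma 1(c) give
$$\|\widehat A-A^\star\|_\Pi^2\le\|A-A^\star\|_\Pi^2-\tfrac12\|\Delta\|_\Pi^2+\lambda\big(\|\Delta\|_\circledast+2\|B\|_\circledast-2\|\widehat A\|_\circledast\big).\tag{8}$$
Let
$$\alpha=\sum_{i\le r}s_i(\Delta),\qquad\beta=\sum_{r<i\le2r}s_i(\Delta),\qquad t=\sum_{i>r}s_i(\widehat A).$$
Lemma 1(b) gives $\|\Delta\|_\circledast\le\alpha+\beta+t$. Next, write $B$ successively as $\widehat A-\Delta/2$, $A+\Delta/2$ and $A/2+\widehat A/2$. Lemma 1(a,b) yields
$$\sum_{i\le r}s_i(B)\le\sum_{i\le r}s_i(\widehat A)+\frac{\sqrt r}2\|\Delta\|_F,\qquad\sum_{r<i\le2r}s_i(B)\le\frac\alpha2,\qquad\sum_{i>2r}s_i(B)\le\frac t2.$$
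The terms in $t$ cancel, so the bracket in (8) is at most
$$\sqrt r\|\Delta\|_F+2\alpha+\beta\le(1+\sqrt5)\sqrt r\,\|\Delta\|_F\le(1+\sqrt5)\rho\sqrt r\,\|\Delta\|_\Pi.$$
We conclude with $cx-x^2/2\le c^2/2$. ∎

**Theorem 2.** *If $\operatorname{rank}A^\star\le r\le n$ and $\|\Xi\|_{S_\infty}\le\tau$, every minimiser of (5) satisfies*
$$\|\widehat A-A^\star\|_F^2\le\tfrac{25}4\,r\tau^2.$$
*For $1\le r\le n/2$, the constant $25/4$ cannot be decreased.*

**Proof.** By Lemma 1(b), $s_{r+1}(Y)\le\tau$, so only the indices $i\le r$ survive in (6). Fix a block $k$ and write $m=\|\Xi_k\|$ and $y_i=\sigma_i(Y_k)$. Then
$$\widehat A_k=\sum_{i\le r}(y_i-g_{ik})u_{ik}v_{ik}^*,\qquad0\le g_{ik}\le y_i,$$
and (6) shows that $\sum_kg_{ik}^2\le\tau^2$ for every $i$.

We compare this block with the one obtained when $m$ is known. By (3), $y_{r+1}\le m$, so
$$S_m(Y_k)=\sum_{i\le r}(y_i-c_i)u_{ik}v_{ik}^*,\qquad c_i=\min\{y_i,m\}.$$
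The two matrices differ only along the orthonormal family $(u_{ik}v_{ik}^*)_{i\le r}$. With $\mu_i=\langle\Xi_k,u_{ik}v_{ik}^*\rangle\in[-m,m]$, this gives
$$\|\widehat A_k-A_k^\star\|_F^2=\|S_m(Y_k)-A_k^\star\|_F^2+\sum_{i\le r}\big[(\mu_i-g_{ik})^2-(\mu_i-c_i)^2\big].$$
The first term is at most $4rm^2$ by Lemma 2. Each bracket is affine in $\mu_i$, with slope $2(c_i-g_{ik})$.

- If $g_{ik}\le c_i$, the bracket is largest at $\mu_i=m$, and so is at most $(m-g_{ik})^2\le m^2+g_{ik}^2$.
- If $g_{ik}>c_i$, then $c_i=m$. The bracket is largest at $\mu_i=-m$, where it equals $m^2+\frac54g_{ik}^2-(2m-g_{ik}/2)^2$.

Hence $\|\widehat A_k-A_k^\star\|_F^2\le5r\|\Xi_k\|^2+\frac54\sum_{i\le r}g_{ik}^2$. Summing over $k$ proves the bound.

For sharpness, let $b=\sqrt{15}\,\tau/4$ and $0<\varepsilon<b$. Take
$$A_1^\star=\operatorname{diag}(TI_r,0),\qquad\Xi_1=\operatorname{diag}(-\tfrac\tau4I_r,0),$$
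$$A_2^\star=\operatorname{diag}(0\cdot I_r,(2b-\varepsilon)I_r),\qquad\Xi_2=\operatorname{diag}(bI_r,-bI_r),$$
with all other blocks zero. Then $\|\Xi\|_{S_\infty}=\tau$. As $T\to\infty$, we have $g_{i1}\to\tau$ and $g_{i2}\to0$. Letting $\varepsilon\to0$ afterwards, the squared error tends to $r(5\tau/4)^2+5rb^2=\frac{25}4r\tau^2$. ∎

**Remark 1.** In the normalisation of (4), the sharp bound is $\frac{25}{16}\rho^2\lambda^2r$. Theorem 5 of Reference [1] states the constant $((1+\sqrt2)/2)^2\approx1.457$, which is smaller than $25/16=1.5625$. That constant therefore fails for the design which reads each voxel once.

### 4.3. The Best Single Convex Penalty

For $m\in\mathbb R_+^q$, let $\mathcal E(m)$ be the set of tensors $\Xi$ such that, for some rearrangement $m'$ of $m$, we have $\|\Xi_k\|\le m'_k$ for all $k$. Thus the noise levels are known, but the frequencies which carry them are not.

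**Theorem 3.** *Let $1\le r<n$. With the minimum taken over all finite convex functions $R$,*
$$\min_R\ \sup_{\operatorname{rank}A^\star\le r,\ \Xi\in\mathcal E(m)}e_R(A^\star,\Xi)^2=\min_{\theta\ge0}\sum_{k=1}^qf(m_k,\theta).\tag{9}$$
*The minimum is attained by $R(A)=\sum_k\|A_k\|_*$. In particular, every finite convex $R$ satisfies*
$$\sup_{\operatorname{rank}A^\star\le r,\ \|\Xi\|_{S_\infty}\le\tau}e_R(A^\star,\Xi)^2\ \ge\ \frac{r\tau^2}2\min\Big\{\frac nr,\,q\Big\}.\tag{10}$$

The proof uses a signal which the penalty charges at least as much as all its rotations and rearrangements. Recall that a partial isometry of rank $r$ is a matrix $W=\sum_{i\le r}u_iv_i^*$ with orthonormal families $(u_i)$ and $(v_i)$.

**Lemma 4.** *Let $R$ be finite and convex, and let $1\le r<n$. There exist a permutation $\pi$ of $\{1,\dots,q\}$, partial isometries $W_1,\dots,W_q$ of rank $r$, a sequence $(A^t)$ of tensors of tubal rank $r$, and Lipschitz functions $\theta_k=\theta_k(\Xi)\ge0$ with the following properties. For every $\Xi$, the numbers $\theta_k$ are nondecreasing in $\pi(k)$, and*
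$$\liminf_te_R(A^t,\Xi)^2\ge\sum_k\Big[r\Big(\theta_k-\frac{\langle\Xi_k,W_k\rangle}r\Big)^2+(n-r)\Big(\frac{\|\Xi_k^\perp\|_*}{n-r}-\theta_k\Big)_+^2\Big],\tag{11}$$
*where $\Xi_k^\perp=(I-W_kW_k^*)\,\Xi_k\,(I-W_k^*W_k)$.*

**Proof.** Let $\mathcal S$ be the compact set of tensors with blocks $\pi(k)W_k$, where $\pi$ is any permutation and the $W_k$ are any partial isometries of rank $r$. For an integer $t\ge1$, define the continuous function
$$R^t(A)=\min_{\|D\|_F\le t}R(A+D).$$
Let $Z^t$ maximise $R^t(t^2\,\cdot)$ over $\mathcal S$, and put $A^t=t^2Z^t$. Pass to a subsequence along which $Z^t\to Z\in\mathcal S$. The limit $Z$ defines $\pi$ and the $W_k$. Consider the closed convex cone
$$\mathcal N=\{G:\ \langle G,Z'-Z\rangle\le0\ \text{ for all }Z'\in\mathcal S\}.$$

Fix $\Xi$. We may assume that the limit inferior in (11) is finite. Along a further subsequence, choose weights $w_t$ whose errors $\Delta^t$ converge to a tensor $\Delta$ with $\|\Delta\|_F=\liminf_te_R(A^t,\Xi)$. Let $Z'\in\mathcal S$. For large $t$ we have $\|\Delta^t\|_F\le t$, so some $D$ with $\|D\|_F\le t$ satisfies
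$$R(t^2Z'+D)=R^t(t^2Z')\le R^t(A^t)\le R(A^t+\Delta^t).$$
Since $\Xi-\Delta^t\in w_t\,\partial R(A^t+\Delta^t)$, it follows that
$$\langle\Xi-\Delta^t,\ t^2(Z'-Z^t)+D-\Delta^t\rangle\le0.$$
Dividing by $t^2$ and passing to the limit gives $\Xi-\Delta\in\mathcal N$. Thus $\|\Delta\|_F\ge\|\Xi-G\|_F$, where $G$ is the projection of $\Xi$ onto $\mathcal N$.

Set $\theta_k=\langle G_k,W_k\rangle/r$. We test the definition of $\mathcal N$ against two modifications of $Z$.

- Exchanging $\pi(k)$ and $\pi(l)$ gives $(\pi(k)-\pi(l))(\theta_k-\theta_l)\ge0$.
- Replace one term $u_iv_i^*$ of $W_k$ by $uv^*$, where $u,v$ are unit vectors with $W_k^*u=0$ and $W_kv=0$. This gives $\langle G_k,uv^*\rangle\le\langle G_k,u_iv_i^*\rangle$. Averaging over $i$ shows that $\|G_k^\perp\|\le\theta_k$.

By orthogonality,
$$\|\Xi_k-G_k\|_F^2\ge\frac{\langle\Xi_k-G_k,W_k\rangle^2}r+\|\Xi_k^\perp-G_k^\perp\|_F^2.$$
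The matrices $G_k^\perp$ and $\Xi_k^\perp-G_k^\perp$ have rank at most $n-r$. Therefore
$$\sqrt{n-r}\,\|\Xi_k^\perp-G_k^\perp\|_F\ge\|\Xi_k^\perp\|_*-(n-r)\theta_k,$$
and (11) follows. ∎

**Proof of Theorem 3.** The penalty $\sum_k\|A_k\|_*$ with weight $\theta$ applies $S_\theta$ to every block. Lemma 2 then gives the upper bound in (9).

Conversely, apply Lemma 4 to any $R$. Let $m'$ be the rearrangement of $m$ which is nonincreasing in $\pi(k)$. Take $\Xi_k=m_k'(W_k'-W_k)$, where $W_k'$ is a partial isometry of rank $n-r$ whose row and column spaces are orthogonal to those of $W_k$. Then $\Xi\in\mathcal E(m)$, and the right-hand side of (11) is $\sum_kf(m_k',\theta_k)$.

By homogeneity, $f(m'_k,\cdot)$ is minimal at $cm_k'$, for some $c\ge0$ independent of $k$. Lemma 3 now gives the lower bound in (9).

For (10), take $m=(\tau,0,\dots,0)$. Then $\sum_kf(m_k,\theta)\ge rq\theta^2+n(\tau-\theta)_+^2$, and we apply (7). ∎

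### 4.4. How Many Penalties Are Needed?

One may hope to escape (10) by combining several penalties, such as nuclear norms of slices or unfoldings, total variation, and $\ell_1$-norms of wavelet or shearlet coefficients. The next theorem covers all such combinations.

**Theorem 4.** *Let $1\le r\le n$, $\omega>0$ and $1\le J\le q/(8\log q)$. For any seminorms $R_1,\dots,R_J$, there exist a tensor $A^\star$ of tubal rank at most $r$ and a block $k$ with the following property. Every $\Xi$ supported on block $k$ with $\|\Xi_k\|_*\ge n\omega$ satisfies*
$$e_R(A^\star,\Xi)^2\ \ge\ \frac{r\omega^2}{25}\min\Big\{\frac nr,\ \frac q{J\log q}\Big\}.\tag{12}$$
*Conversely, for every $1\le J\le q$ there are $J$ seminorms such that, for all $\Xi$ and all $A^\star$ of tubal rank at most $r$,*
$$e_R(A^\star,\Xi)^2\le r\|\Xi\|_{S_\infty}^2\min\{n/r,\ 4\lceil q/J\rceil\}.$$

The choice $\Xi_k=\tau I_n$ has $\|\Xi\|_{S_\infty}=\tau$ and allows $\omega=\tau$. Hence, if $n>25Cr$, a guarantee $Cr\tau^2$ requires $J\ge q/(\max\{8,25C\}\log q)$ seminorms. Theorem 2 obtains such a guarantee with one parameter.

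**Proof.** For the converse, split the blocks into $J$ groups of size at most $\lceil q/J\rceil$. Let $R_j$ be the sum of the nuclear norms of the blocks in group $j$, and let $w_j$ be the largest $\|\Xi_k\|$ in that group. Lemma 2 bounds the squared error by $4r\lceil q/J\rceil\|\Xi\|_{S_\infty}^2$. The choice $w=0$ bounds it by $n\|\Xi\|_{S_\infty}^2$.

For the lower bound, let $b^2$ be the right-hand side of (12), so that $b\le\omega\sqrt n/5$. Suppose that the claim fails. Then, for every signal of tubal rank at most $r$ and every block, some admissible noise and some weights give an error of norm at most $b$.

We build a signal one block at a time, on widely separated scales. Each new block places a new constraint on the weights, and we show that $\mathbb R^J$ cannot accommodate all these constraints.

*Step 1: normalising the penalties.* Call a tensor an *atom* if one of its blocks is a partial isometry of rank $r$ and the others vanish. For $j=1,\dots,J$, let $W^j$ maximise $R_j$ among the atoms lying in blocks not used by $W^1,\dots,W^{j-1}$. Renumber the remaining blocks $1,\dots,L$, where $L=q-J\ge q/2$.

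Let $B=\sum_jx_jW^j$, with $x$ uniform on $[-1,1]^J$. Given the other coordinates, the set of $x_j$ for which $R_j(B)<R_j(W^j)/(2J)$ has diameter at most $1/J$, by the triangle inequality. This event thus has probability at most $1/(2J)$. By a union bound, we can fix $B$ such that $\|B\|_F^2\le rJ$ and
$$R_j(W)\le2J\,R_j(B)\quad\text{for every }j\text{ and every atom }W\text{ in blocks }1,\dots,L.\tag{13}$$

For a nonempty compact convex set $F$, write $h_F(Z)=\max_{G\in F}\langle G,Z\rangle$, and let $F[Z]$ be the set of maximisers. Each $R_j$ equals $h_{K_j}$ for such a set $K_j$, and $\partial R_j(Z)=K_j[Z]$.

Atoms span each block. Hence, if $R_j(B)=0$, then (13) shows that every element of $K_j$ is orthogonal to $B$ and vanishes on blocks $1,\dots,L$. Let $\mathcal J$ be the set of the other indices, and rescale so that $R_j(B)=1$ for $j\in\mathcal J$.

*Step 2: separating the scales.* Put $C_0=2\max_j\max_{\|\Delta\|_F\le b}R_j(\Delta)$. Say that a family $(F_j)_{j\in\mathcal J}$ of nonempty compact convex sets *handles* a tensor $Z$ if the following holds. For every $k\le L$, there are $w\in\mathbb R_+^{\mathcal J}$ and $G^j\in F_j$ such that, with $G=\sum_{j\in\mathcal J}w_jG^j$,
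$$\langle G^j,Z\rangle\ge h_{F_j}(Z)-C_0\qquad(j\in\mathcal J),\tag{14}$$
$$\frac{\langle G,B\rangle^2}{rJ}+\sum_{l\le L,\ l\ne k}\|G_l\|_F^2\le b^2,\qquad\|G_k\|_*\ge\tfrac45n\omega.\tag{15}$$

We first check that $(K_j)$ handles every $Z$ of tubal rank at most $r$. Apply our supposition to the signal $Z$ and the block $k$. The optimality condition gives $\Xi-\Delta=\sum_{j=1}^Jw_jG^j$, with $G^j\in K_j[Z+\Delta]$ and $\|\Delta\|_F\le b$. Then $\langle G^j,Z\rangle\ge R_j(Z)-2R_j(\Delta)$, which implies (14).

The tensor $\Xi-\Delta$ satisfies (15), because $\Xi$ is supported on block $k$, $B$ vanishes on blocks $1,\dots,L$, and $\|\Delta_k\|_*\le\sqrt n\,b\le n\omega/5$. Dropping the indices outside $\mathcal J$ changes no quantity in (15). In particular, $\mathcal J$ is not empty.

Next we prove a transfer principle. *Suppose that $(F_j)$ handles $TW+Z$ for all $T>0$. Suppose also that either $F_j=K_j$ for all $j$ and $W=B$, or $F_j\subset K_j[B]$ for all $j$. Then $(F_j[W])$ handles $Z$.*

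Indeed, fix $k$. Inequality (14) for $TW+Z$ implies
$$T\langle G^j,W\rangle+\langle G^j,Z\rangle\ge T\,h_{F_j}(W)+h_{F_j[W]}(Z)-C_0.$$
Since $\langle G^j,W\rangle\le h_{F_j}(W)$, we obtain $\langle G^j,Z\rangle\ge h_{F_j[W]}(Z)-C_0$. Dividing by $T$, we also obtain $\langle G^j,W\rangle\to h_{F_j}(W)$ as $T\to\infty$. In both cases $\langle G^j,B\rangle\to1$, so (15) keeps the nonnegative weights bounded. Any limit point of $(w,(G^j)_j)$ has the required properties.

Set $F_j^0=K_j[B]$. For any atoms $V^i$ in the blocks $i=1,2,\dots$, set $F_j^i=F_j^{i-1}[V^i]$. By induction, $(F_j^i)$ handles every tensor of tubal rank at most $r$ supported on blocks $i+1,\dots,L$. In particular, it handles $0$.

*Step 3: counting the constraints.* We now choose the atoms. At stage $i\le L$, take $w$ and $G$ from (15), for the family $(F_j^{i-1})$, with $Z=0$ and $k=i$. Let $V^i$ be the atom formed from the leading $r$ singular pairs of $G_i$. Define
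$$\theta^i=\big(h_{F_j^{i-1}}(V^i)\big)_{j\in\mathcal J},\qquad\Gamma^i=I+J\sum_{l\le i}\theta^l(\theta^l)^\top,\qquad\Gamma^0=I.$$
On the one hand,
$$w^\top\theta^i\ge\langle G,V^i\rangle\ge\frac rn\|G_i\|_*\ge\tfrac45r\omega.$$
On the other hand, $G^j\in F_j^l$ for $l<i$, so $(w^\top\theta^l)^2=\langle G,V^l\rangle^2\le r\|G_l\|_F^2$. Moreover, $\|w\|_2\le\sum_jw_j=\langle G,B\rangle$. Thus (15) gives $w^\top\Gamma^{i-1}w\le rJb^2$.

We finish with the elliptical potential argument from the theory of linear bandits [19,20]. By Cauchy–Schwarz,
$$\frac{\det\Gamma^i}{\det\Gamma^{i-1}}=1+J(\theta^i)^\top(\Gamma^{i-1})^{-1}\theta^i\ge1+\frac{J(w^\top\theta^i)^2}{w^\top\Gamma^{i-1}w}\ge1+\frac{16r\omega^2}{25b^2}\ge1+\eta,$$
where $\eta=16J\log q/q\le2$. Since $\log(1+\eta)\ge\eta/2$ and $L\ge q/2$, we get $\det\Gamma^L\ge q^{4J}$.

But by (13), the coordinates of each $\theta^i$ are at most $2J$ in absolute value. Hadamard's inequality and $J\le q/2$ then give
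$$\det\Gamma^L\le(1+4J^3L)^J\le(1+q^4/2)^J<q^{4J},$$
a contradiction. ∎

### 4.5. Nonconvexity Alone Is Not Enough

A single example defeats all penalties which apply one scalar function to each singular value. This class includes the Schatten, logarithmic, SCAD and MCP penalties, with any parameters.

**Proposition 3.** *Let $1\le r\le n$ and $\tau>0$. There are $A^\star$ of tubal rank $r$ and $\Xi$ with $\|\Xi\|_{S_\infty}=\tau$ such that, for every $\phi:[0,\infty)\to\mathbb R$, every global minimiser of*
$$\|Y-A\|_F^2+\sum_{l=0}^{n_3-1}\sum_{i=1}^n\phi\big(\sigma_i(\mathcal F_lA)\big)$$
*has squared error at least $\frac14r\tau^2\min\{n/r,\,n_3-1\}$.*

**Proof.** Let $\mathcal F_0\Xi=\tau I_n$ and $\mathcal F_lA^\star=(\tau/\sqrt2)I_r$ for $l\ne0$, with all other slices zero. By (1) and comparison with diagonal slices, each singular value $a$ of a minimiser minimises $(y-a)^2+\phi(a)$, where $y$ is the matching singular value of $Y$.

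Minimisers $a,a'$ associated with $y>y'$ satisfy $a\ge a'$, as one sees by adding the two optimality inequalities. Hence, for some $\gamma\ge0$, the $n$ values associated with $\tau$ are at least $\gamma$, and the $r(n_3-1)$ values associated with $\tau/\sqrt2$ are at most $\gamma$. By (1), the squared error is at least $n\gamma^2+r(n_3-1)(\tau/\sqrt2-\gamma)_+^2$. Now apply (7). ∎

## 5. Application to Noise Correlated in Depth

### 5.1. Gaussian Noise

Assume that the tubes of $\Xi$ are i.i.d. with law $N(0,\Sigma)$. We say that the noise is *stationary with spectrum* $\nu\in\mathbb R_+^q$ if its blocks are independent and block $k$ has i.i.d. centred Gaussian entries (real or circular complex) of second moment $\nu_k^2$. In that case $\Sigma$ is circulant and $\operatorname{tr}\Sigma=\sum_k\nu_k^2$.

**Theorem 5.** *Let $1\le r\le n/2$ and $v>0$. Suprema below are over $\operatorname{rank}A^\star\le r$.*

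*(a) For every $\Sigma$ with $\operatorname{tr}\Sigma\le v^2$, the estimator (6) with $\tau=6v\sqrt{\bar n}$ satisfies*
$$\sup\mathbb E\|\widehat A-A^\star\|_F^2\le252\,r\bar nv^2.$$
*Every estimator, even one that knows $\Sigma$, has maximal risk at least $r\bar n\operatorname{tr}\Sigma$.*

*(b) Let $R$ be finite and convex, and let $\nu_1\ge\dots\ge\nu_q\ge0$. For stationary noise whose spectrum is a suitable rearrangement of $\nu$,*
$$\sup\mathbb E\,e_R(A^\star,\Xi)^2\ge\frac{\bar n}{18}\max_{1\le\ell\le q}\nu_\ell^2\min\{\ell n,rq\}.$$

*(c) Let $R$ consist of $J\le q/(8\log q)$ seminorms. For some stationary noise with $\operatorname{tr}\Sigma=v^2$,*
$$\sup\mathbb E\,e_R(A^\star,\Xi)^2\ge\frac{r\bar nv^2}{3600}\min\Big\{\frac nr,\ \frac q{J\log q}\Big\}.$$

For example, if the power is spread evenly over $\ell$ unknown frequencies, every convex penalty misses the minimax risk by a factor at least of order $\min\{n/r,q/\ell\}$.

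**Proof.** (a) Let $U=\|\Xi\|_{S_\infty}$. When $U\le\tau$, Theorem 2 applies. Otherwise,
$$\|\widehat A-A^\star\|_F\le\|\widehat A-Y\|_F+\|\Xi\|_F\le\sqrt n\,(\tau+U)\le2\sqrt n\,U.$$
By Lemma A1, the risk is at most $\frac{25}4r\tau^2+8n\tau^2e^{-3.6\bar n}\le7r\tau^2$.

For the lower bound, suppose that $n_1\le n_2$, the other case being symmetric. The tensors supported on the first $r$ horizontal slices have tubal rank at most $r$. Estimating them is an unrestricted Gaussian mean problem with $r\bar n$ tubes, whose minimax risk is $r\bar n\operatorname{tr}\Sigma$.

(b) Apply Lemma 4, and let $\nu'$ be the rearrangement of $\nu$ which is nonincreasing in $\pi(k)$. By rotational invariance and Lemma A2, $\mathbb E\|\Xi_k^\perp\|_*\ge(n-r)\omega_k$, where $\omega_k=\nu_k'\sqrt{\bar n/6}$. Put $\bar\theta_k=\mathbb E\theta_k$, which is nondecreasing in $\pi(k)$. Fatou's lemma and Jensen's inequality, applied to (11), give
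$$\sup\mathbb E\,e_R^2\ge\sum_k\big[r\bar\theta_k^2+(n-r)(\omega_k-\bar\theta_k)_+^2\big].$$
The $k$th term is minimal at $\bar\theta_k=(1-r/n)\omega_k$, so Lemma 3 lets us replace the $\bar\theta_k$ by a common value. We keep the positive parts only for the $\ell$ largest $\omega_k$. By (7), the sum is at least
$$\frac{\nu_\ell^2\bar n}6\Big(\frac1{rq}+\frac1{\ell(n-r)}\Big)^{-1},$$
which gives the claim because $n-r\ge n/2$.

(c) Apply Theorem 4 with $\omega^2=v^2\bar n/12$, and put all the power in the block $k$ which it provides. By Lemma A2, the condition $\|\Xi_k\|_*\ge n\omega$ holds with probability at least $1/12$. ∎

### 5.2. Subsampled Tubes

The upper bound extends to the acquisition of whole tubes, as in OCT. Let $P_\Omega$ keep each tube independently with probability $p\ge\log(\bar n)/\bar n$ and set the others to zero. Let $\Xi'$ have i.i.d. $N(0,\Sigma)$ tubes, independent of $\Omega$, and put $Y=p^{-1}P_\Omega(A^\star+\Xi')$.

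**Proposition 4.** *There is an absolute constant $C$ such that the following holds. Assume that $\operatorname{rank}A^\star\le r\le n$ and*
$$\operatorname{tr}\Sigma+\sum_k\max_{i,j}|A_k^\star(i,j)|^2\le v^2.$$
*For $0<\delta<1$, take $\tau^2=C\bar nv^2/(p\delta)$ in (6). Then, with probability at least $1-\delta$,*
$$\|\widehat A-A^\star\|_F^2\le\frac{25C}{4\delta}\,\frac{r\bar nv^2}p.$$

**Proof.** Combine Lemma A3, Markov's inequality and Theorem 2. ∎

### 5.3. Size of the Gap

For $m=(\tau,0,\dots,0)$ and $r\le n/2$, the value (9) equals
$$r\tau^2\,\frac{n(q+3)-4r}{n+r(q-1)}.$$
Table 1 evaluates this formula at the size $281\times281\times281$ of the volumes in Reference [1]. These are exact worst-case values, not experimental results.

**Table 1.** Worst-case squared denoising error, divided by $r\tau^2$.

| Tubal rank $r$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| Best convex penalty with oracle weight, noise in one unknown block | 96.1 | 41.2 | 24.0 | 13.1 |
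| Estimator (6), any noise with $s_1(\Xi)\le\tau$ | 6.25 | 6.25 | 6.25 | 6.25 |

## 6. Conclusions and Perspectives

The penalty of Reference [1] is not convex, and this is necessary for its guarantee. Its error depends only on the total power of the noise. When $n/r$ is large, sums of seminorms need nearly one tuning parameter per frequency to achieve the same worst-case behaviour.

The lower bounds in Theorems 3–5 concern fully observed tensors and the least-squares loss, and their unfavourable signals may have large amplitude. They do not exclude methods which estimate a noise level in every block, change the loss, or use the true rank. We do not claim them for the bounded model of Section 5.2.

Three questions remain open: whether the logarithm in (12) can be removed, what the best constant in Theorem 1 is, and whether (4) can be minimised efficiently for anisotropic designs.

## Appendix A. Some Technical Results

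We use standard Gaussian concentration, symmetrisation and contraction inequalities [21]. We also use the fact that a real standard Gaussian $n_1\times n_2$ matrix $H$ satisfies $\mathbb E\|H\|\le\sqrt{n_1}+\sqrt{n_2}$ [22].

**Lemma A1.** *In the setting of Theorem 5(a), $\mathbb E[U^2\mathbf 1_{U>\tau}]\le2\tau^2e^{-3.6\bar n}$.*

**Proof.** Since $\operatorname{Var}\|H\|\le1$, we have $\mathbb E\|H\|^2\le5\bar n$. The real and imaginary parts of $\Xi_k$ are each distributed as a multiple of $H$. Hence $\mathbb E\|\Xi_k\|^2\le10\bar n\,\mathbb E|\Xi_k(1,1)|^2$, and summing gives $\mathbb EU^2\le10\bar nv^2$.

The variable $U$ is a $v$-Lipschitz function of a standard Gaussian vector, and $\mathbb EU\le0.53\,\tau$. Therefore $\mathbb P(U>x)\le e^{-x^2/(10v^2)}$ for $x\ge\tau$. Integration gives the bound $(\tau^2+10v^2)e^{-3.6\bar n}$. ∎

**Lemma A2.** *Let $H$ be an $a\times c$ standard Gaussian matrix, real or circular complex, with $a\le c$. Then*
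$$\mathbb E\|H\|_*\ge a\sqrt{c/3}\qquad\text{and}\qquad\mathbb P\big(\|H\|_*\ge a\sqrt{c/12}\big)\ge1/12.$$

**Proof.** We have $\mathbb E\sum_i\sigma_i^2=ac$ and $\mathbb E\sum_i\sigma_i^4\le ac(a+c+1)\le3ac^2$. Hölder's inequality gives $(ac)^3\le3ac^2(\mathbb E\|H\|_*)^2$, which is the first claim. The second follows from the Paley–Zygmund inequality and $\mathbb E\|H\|_*^2\le a^2c$. ∎

**Lemma A3.** *In the setting of Proposition 4, $\mathbb E\|Y-A^\star\|_{S_\infty}^2\le C\bar nv^2/p$.*

**Proof.** View $\Omega$ as a zero-one matrix, let $d$ be its largest row or column sum, and let $\circ$ denote the entrywise product. For a real standard Gaussian matrix $H$, Theorem 3.1 of Reference [23] gives
$$\mathbb E\big[\|\Omega\circ H\|\ \big|\ \Omega\big]\le C_1(\sqrt d+\sqrt{\log n}),$$
and the conditional variance is at most one. The exponential moment bound gives $\mathbb Ed\le\log(2\bar n)+(e-1)\bar np$. Hence $\mathbb E\|\Omega\circ H\|^2\le C_2\bar np$.

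For a fixed real matrix $X$, symmetrisation, contraction and comparison of random signs with Gaussians give
$$\mathbb E\|\Omega\circ X-pX\|^2\le2\pi\max_{i,j}X(i,j)^2\ \mathbb E\|\Omega\circ H\|^2.$$
Apply these two estimates to the real and imaginary parts of
$$p(Y_k-A_k^\star)=\Omega\circ\Xi_k'+(\Omega\circ A_k^\star-pA_k^\star),$$
and sum over $k$. ∎
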